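\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]
\newcommand{\tr}{^{\sf T}}

\begin{document}

\title{Accelerated worst-case complexity of the gradient method with an aligned Polyak stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Accelerated worst-case complexity of an aligned Polyak stepsize}
\institute{}
\maketitle

\begin{abstract}
On a strongly convex quadratic with condition number $\kappa$, the Polyak stepsize and exact line search are the first two members of a sequence of stepsizes, each of which needs order $\kappa$ iterations in the worst case. We prove that taking the first member that agrees with its successor up to a factor $\tau$ lowers this order to $\kappa^a$, apart from logarithms, where $a<1$ for every $\tau\in(1/2,1)$ and $a\to1/2$ as $\tau\to1$. The rule is deterministic and uses no momentum, stepsize schedule or eigenvalue bounds. The guarantee holds in every dimension and from every starting point, and the threshold $\tau=1/2$ is sharp. As $\tau\to1$, the worst-case convergence factor tends to that of the conjugate gradient method, on any finite union of intervals containing the spectrum. The accelerated rate persists locally for nonquadratic functions. In contrast, every continuous, scale-invariant rule with finite memory and a fixed period, such as the Dai--Yuan method or its Polyak analogue, needs order $\kappa$ iterations in the worst case.
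\keywords{Gradient methods \and Polyak stepsize \and Yuan stepsize \and Acceleration \and Worst-case complexity}
\subclass{90C20 \and 90C25 \and 65F10}
\end{abstract}

\section{Introduction}\label{intro}
Consider the problem
\begin{equation*}
\min_{x\in\mathbb{R}^n}~f(x),
\end{equation*}
where $f$ belongs to the class $\mathcal{F}_{\mu,L}$ of $L$-smooth and $\mu$-strongly convex functions. Let $x_*$ be the minimizer, $f_*=f(x_*)$ and $\kappa=L/\mu>1$. Writing $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, the gradient method reads
\begin{equation}\label{iter}
x_{k+1}=x_k-\alpha_kg_k.
\end{equation}
Two classical stepsizes that need neither $\mu$ nor $L$ are Cauchy's exact line search \cite{cauchy}, which gives the steepest descent (SD) method, and the Polyak stepsize \cite{polyak}, taken here with the factor two used in \cite{barre,huangqi}:
\begin{equation*}
\alpha_k^{SD}=\arg\min_{\alpha>0}f(x_k-\alpha g_k),\qquad \alpha_k^{P}=2\frac{f_k-f_*}{\|g_k\|^2}.
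\end{equation*}
For a quadratic with Hessian $A$, they are the cases $\psi(A)=I$ and $\psi(A)=A^{-1}$ of the family
\begin{equation}\label{family}
\alpha_k^{\psi}=\frac{g_k\tr\psi(A)g_k}{g_k\tr\psi(A)Ag_k},
\end{equation}
where $\psi$ is positive on $[\mu,L]$. Huang and Qi \cite{huangqi} showed that every member has the exact worst-case factor $(\kappa-1)/(\kappa+1)$ per iteration. They used this to prove analytically the bounds of \cite{barre,deklerk} on $\mathcal{F}_{\mu,L}$. Thus each member needs order $\kappa\ln(1/\epsilon)$ iterations to reach relative accuracy $\epsilon$.

The slow convergence comes from zigzagging \cite{akaike}, and many stepsizes have been devised to avoid it. Some delay the quotients \eqref{family}, as do the Barzilai--Borwein (BB) method \cite{bb} and gradient methods with retards \cite{friedlander}. Some switch between two quotients \cite{zhou}. Others periodically insert a short step of Yuan type \cite{daiyuan,sdc,hdlz,yuan}. These methods are often far faster than SD in computations \cite{doel}, but we know of no worst-case bound for them of order lower than $\kappa$. The BB method can be as slow as SD \cite{lisun}, one version of Yuan's method can fall into cycles \cite{daiyuan}, and a constant rescaling of $\alpha_k^P$ does not change its order \cite{he}. Huang and Qi close their paper by asking whether the zigzag-breaking techniques of \cite{hdlz} yield efficient methods based on the Polyak stepsize.

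The optimal order on quadratics is $\sqrt\kappa\ln(1/\epsilon)$. It is reached with momentum, for instance by the conjugate gradient (CG) method and its Polyak-type counterpart \cite{goujaud}. Without momentum, it is reached by imposing a distribution on the stepsizes through Chebyshev roots \cite{gonzaga,young}, Leja points \cite{calvetti}, or the arcsine law \cite{altschuler,kalousek,pronzato}, over a spectral interval that is known or estimated. This leaves the question of whether the quotients \eqref{family} can produce acceleration by themselves.

We show that they can. Let $\alpha_k^{(j)}$ be the stepsize \eqref{family} with $\psi(A)=A^j$, so that $\alpha_k^{(-1)}=\alpha_k^P$ and $\alpha_k^{(0)}=\alpha_k^{SD}$. Given $\tau\in(0,1)$, we take $\alpha_k^{(j)}$ for the first $j\geq-1$ such that
\begin{equation}\label{test}
\alpha_k^{(j+1)}\geq\tau\alpha_k^{(j)},
\end{equation}
and call it the \emph{aligned Polyak stepsize}. For each $\tau>1/2$, we prove that this method reaches $\|g_N\|\leq\epsilon\|g_0\|$ on every quadratic within
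\begin{equation*}
N=O\left(\kappa^{a}\left(\ln(1/\epsilon)+\ln^3\kappa\right)\right)
\end{equation*}
iterations. The exponent $a<1$ is explicit and tends to $1/2$ as $\tau\to1$, while for $\tau\leq1/2$ there is no acceleration. A delayed version has the same complexity and uses only the numbers $f_k-f_*$ and $\|g_k\|$, with one gradient evaluation per iteration. Raising $\tau$ slowly gives the optimal exponent $1/2$ with no parameter to choose. As far as we know, these are the first worst-case bounds of order lower than $\kappa$ for a deterministic method whose stepsizes are all, possibly delayed, members of \eqref{family}. We also prove that a continuous rule of period $m$ is at most $m$ times faster than SD in the worst case. So, in the worst-case sense, the question of \cite{huangqi} has a negative answer for Yuan-type steps with a fixed period, but the switch \eqref{test} does give an accelerated method based on the Polyak stepsize.

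The test \eqref{test} says that $A^{j/2}g_k$ is close to an eigenvector. For $j=0$ it appears in the adaptive rules of \cite{cbb,zhou}, and approximate eigenvectors are also exploited in \cite{chehab}. The difference here is that the search continues until the test is passed. In the analysis, the backward scan of Lemma \ref{lemscan} adapts a switching idea that Andrievskii and Nazarov \cite{an} used to bound the Lebesgue constants of Leja points.

Section \ref{sec2} contains the lower bound for periodic rules. Section \ref{sec3} analyzes the aligned Polyak stepsize, first for quadratics and then locally on $\mathcal{F}_{\mu,L}$. Section \ref{sec4} discusses limitations and open questions.

\section{Lower bound for periodic stepsizes on quadratics}\label{sec2}
Until Section \ref{secnq}, the problem is
\begin{equation}\label{qp}
\min_{x\in\mathbb{R}^n}~f(x)=\frac12x\tr Ax-b\tr x.
\end{equation}
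After an orthogonal change of variables, $A=\mathrm{diag}\{\lambda_1,\ldots,\lambda_n\}$ with $\lambda_i\in[\mu,L]$. The components of the gradient satisfy
\begin{equation}\label{grec}
g_{k+1}^{(i)}=(1-\alpha_k\lambda_i)g_k^{(i)}.
\end{equation}
We write $\|x\|_D=\sqrt{x\tr Dx}$, and all methods stop when $g_k=0$.

\begin{definition}\label{defper}
A \emph{continuous rule with period $m$ and memory $M$} has the form
\begin{equation*}
\alpha_k=\Phi_{k\bmod m}(g_{k-M},\ldots,g_k),\quad k\geq M,
\end{equation*}
where $\Phi_0,\ldots,\Phi_{m-1}$ are bounded, nonnegative and continuous on $(\mathbb{R}^n\setminus\{0\})^{M+1}$. Their values must be unchanged when all arguments are multiplied by the same matrix $c\,\mathrm{diag}\{\pm1,\ldots,\pm1\}$, $c>0$. They may depend on $A$ in any way.
\end{definition}

This definition covers every periodic arrangement of the stepsizes \eqref{family}, with or without relaxation and bounded delays. With $\beta_k=1/\alpha_k^\psi$, it also allows the Yuan-type stepsize
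\begin{equation}\label{yuan}
\alpha_k^Y=\frac{2}{\beta_{k-1}+\beta_k+\sqrt{(\beta_{k-1}-\beta_k)^2+4\beta_{k-1}^2\|g_k\|_{\psi(A)}^2/\|g_{k-1}\|_{\psi(A)}^2}}.
\end{equation}
For $\psi(A)=I$, alternating two steps \eqref{family} with two steps \eqref{yuan} is the Dai--Yuan method \cite{daiyuan}. For $\psi(A)=A^{-1}$, we have $\|g_k\|^2_{\psi(A)}=2(f_k-f_*)$ and obtain its Polyak analogue. Reusing one Yuan-type stepsize for a fixed number of iterations, as in \cite{sdc,hdlz}, is covered as well.

The next theorem shows that one matrix is hard for all rules of a given period. Here $T_m$ is the Chebyshev polynomial of degree $m$.

\begin{theorem}\label{thlower}
Let $n=m+1$ and $\lambda_i=\frac{L+\mu}{2}-\frac{L-\mu}{2}\cos\frac{(i-1)\pi}{m}$. For every continuous rule with period $m$ and memory $M$, there are $x_0\neq x_*$ and initial stepsizes $\alpha_0,\ldots,\alpha_{M-1}$ such that $|g_{k+m}^{(i)}|=R|g_k^{(i)}|$ for all $k$ and $i$, where
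\begin{equation}\label{lower}
R\geq\frac{1}{T_m\left(\frac{\kappa+1}{\kappa-1}\right)}\geq\left(\frac{\kappa-1}{\kappa+1}\right)^{m^2}.
\end{equation}
If the rule uses only gradients from the current cycle, the initial stepsizes are those that it generates itself.
\end{theorem}
\begin{proof}
Let $\bar\alpha$ bound the functions $\Phi_l$. For $h=(h_0,\ldots,h_{m-1})\in C=[0,\bar\alpha]^m$, put
\begin{equation*}
p_h(\lambda)=\prod_{l=0}^{m-1}(1-h_l\lambda),\qquad R(h)=\max_i|p_h(\lambda_i)|.
\end{equation*}
Let $\ell_i$ be the Lagrange basis polynomials of the nodes $\lambda_i$. The sign of $\ell_i(0)$ is $(-1)^{i-1}=T_m\big(\frac{L+\mu-2\lambda_i}{L-\mu}\big)$. Hence
\begin{equation*}
1=p_h(0)\leq R(h)\sum_i|\ell_i(0)|=R(h)\,T_m\left(\frac{\kappa+1}{\kappa-1}\right).
\end{equation*}
Moreover, integrating $m\tanh(my)\leq m^2\tanh y$ for $y\geq0$ gives $T_m(\cosh y)=\cosh(my)\leq(\cosh y)^{m^2}$. So $R(h)$ satisfies \eqref{lower} for every $h\in C$.

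Let $\Delta$ be the unit simplex in $\mathbb{R}^n$, and consider the compact set
\begin{equation*}
Z=\Big\{(w,h)\in\Delta\times C:\ \sum_iw_i|p_h(\lambda_i)|=R(h)\Big\}.
\end{equation*}
Given $(w,h)\in Z$, run \eqref{grec} from $g_0^{(i)}=\sqrt{w_i}$ with the stepsizes $h_{k\bmod m}$. Since $|p_h(\lambda_i)|=R(h)$ whenever $w_i>0$, there is a diagonal sign matrix $D$ with
\begin{equation}\label{selfsim}
g_{k+m}=R(h)Dg_k,\quad k\geq0.
\end{equation}
In particular, no $g_k$ vanishes. By the invariance in Definition \ref{defper}, $\Phi_l(g_{k-M},\ldots,g_k)$ has the same value $\Psi_l(w,h)$ for all $k\geq M$ with $k\bmod m=l$. This defines a continuous map $\Psi:Z\to C$, which extends to a continuous map $\Psi:\Delta\times C\to C$ by the Tietze theorem.

The set-valued map
\begin{equation*}
(w,h)\mapsto\{w'\in\Delta:(w',h)\in Z\}\times\{\Psi(w,h)\}
\end{equation*}
on $\Delta\times C$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point, that is, a pair $(w,h)\in Z$ with $\Psi(w,h)=h$. For this pair, the rule selects exactly the stepsizes $h_{k\bmod m}$, and \eqref{selfsim} proves the first claim. If the rule uses only the current cycle, invariance shows that it selects these stepsizes for $k<M$ too. \qed
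\end{proof}

\begin{corollary}\label{cordy}
Consider any pattern of the stepsizes \eqref{family} and \eqref{yuan} that has period $m$ and begins with \eqref{family}. For $\kappa\geq2$ and $\epsilon\leq1/2$, the worst-case number of iterations needed to reduce $\|x_k-x_*\|_{\psi(A)A}$ by the factor $\epsilon$ is $\Theta(\kappa\ln(1/\epsilon))$, with constants depending only on $m$. For the Dai--Yuan method and its Polyak analogue, this order is attained in dimension five.
\end{corollary}
\begin{proof}
The stepsize $\alpha_k^\psi$ minimizes this norm along $-g_k$, and $0<\alpha_k^Y\leq\alpha_k^\psi$. So the norm never increases. The first step of each cycle multiplies it by at most $(\kappa-1)/(\kappa+1)$, by Theorem 1 of \cite{huangqi}. This gives the upper bound. On the problem of Theorem \ref{thlower}, the norm after $k$ steps is at least $R^{\lceil k/m\rceil}$ times its initial value, which gives the lower bound. \qed
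\end{proof}

\begin{remark}
The first inequality in \eqref{lower} is sharp, as the cyclic Chebyshev stepsizes \cite{young} show. The case $m=1$ says that no continuous rule of period one improves on the factor $(\kappa-1)/(\kappa+1)$ of $\alpha_k^{SD}$ and $\alpha_k^P$, however long its memory.
\end{remark}

\section{Worst-case complexity of the aligned Polyak stepsize}\label{sec3}
The rule \eqref{test} has period one, has no memory and is invariant in the sense of Definition \ref{defper}. It escapes Theorem \ref{thlower} only because it is discontinuous.

\subsection{Gradient method for quadratics}
For $g_k\neq0$ and $d=A^{j/2}g_k/\|A^{j/2}g_k\|$, we have
\begin{equation}\label{angle}
\alpha_k^{(j)}=\frac{1}{d\tr Ad}\in\left[\frac1L,\frac1\mu\right],\qquad
\frac{\alpha_k^{(j+1)}}{\alpha_k^{(j)}}=\frac{(d\tr Ad)^2}{\|Ad\|^2}.
\end{equation}
Thus \eqref{test} bounds the angle between $d$ and $Ad$ by $\phi=\arccos\sqrt\tau$. Let
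\begin{equation*}
J=\left\lceil\frac{\ln\kappa}{\ln(1/\tau)}\right\rceil.
\end{equation*}
Some $j\in\{0,\ldots,J-1\}$ satisfies \eqref{test}, since otherwise $\alpha_k^{(J)}<\tau^J/\mu\leq1/L$. So the search ends after $O(J)$ products with $A$.

We analyze a slightly wider class of methods. For each $k$, let $j_k\in\{-1,\ldots,J-1\}$ be any index satisfying \eqref{test}, and put $\hat\alpha_k=\alpha_k^{(j_k)}$. For an integer $M\geq0$, we require
\begin{equation}\label{scheme}
\alpha_k\in\{\hat\alpha_{k-M},\ldots,\hat\alpha_k\}\ \text{ for }k\geq M,\qquad
\alpha_k\in[1/L,1/\mu]\ \text{ for }k<M.
\end{equation}
The aligned Polyak stepsize is the case where $M=0$ and $j_k$ is smallest.

\begin{remark}\label{remimpl}
A delay removes all extra products with $A$. The moments $\nu_j(t)=g_t\tr A^jg_t$ satisfy $\nu_{-1}(t)=2(f_t-f_*)$, $\nu_0(t)=\|g_t\|^2$ and, by \eqref{grec},
\begin{equation}\label{moments}
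\alpha_t^2\nu_{j+2}(t)=\nu_j(t+1)-\nu_j(t)+2\alpha_t\nu_{j+1}(t).
\end{equation}
At iteration $k$, we therefore know $\nu_j(t)$ for $-1\leq j\leq2(k-t)$. Take the most recent aligned Polyak stepsize that these numbers determine, or $\alpha_k^P$ if there is none. Since $\hat\alpha_t$ is determined once $k-t\geq J$, this method satisfies \eqref{scheme} with $M=J$. It evaluates one function value and one gradient per iteration and does not need to know $J$. If the search starts at $j=0$, it does not need $f_*$ either.
\end{remark}

From now on $\tau\in(1/2,1)$, that is, $0<\phi<\pi/4$. Define
\begin{equation*}
r_*=\cos\phi+\sin\phi,\qquad q=r_*\cos\phi>1,\qquad \rho=\frac{1-\sqrt2\sin\phi}{r_*}\in(0,1),
\end{equation*}
and, for $r\geq0$,
\begin{equation*}
H(r)=\sqrt{1-2r\cos\phi+r^2},\qquad K(r)=\ln\max\{1-\rho r,\ r-\rho\}.
\end{equation*}
We also use the constants
\begin{equation*}
B=\frac J2\ln\kappa,\qquad Q=1+\frac{\ln\kappa}{\ln q},\qquad
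\Gamma=Q\left(B+(M+1)\ln\frac{2\kappa}{1-\rho}\right).
\end{equation*}

The first lemma bounds $g_t$ in terms of any earlier gradient, using only the stepsizes and the scalar $y_t=1/(\hat\alpha_t\cos\phi)$.

\begin{lemma}\label{lemback}
If $g_t\neq0$, then for all $0\leq s\leq t$,
\begin{equation}\label{back}
W_t(s):=\ln\|g_t\|-B-\sum_{k=s}^{t-1}\ln H(\alpha_ky_t)\leq\ln\|g_s\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $j=j_t$, $d=A^{j/2}g_t/\|A^{j/2}g_t\|$ and $w_i=(d^{(i)})^2$. Below, $i$ runs over the indices with $w_i>0$. Since $|j|\leq J$,
\begin{equation*}
(g_t^{(i)})^2/w_i=\lambda_i^{-j}g_t\tr A^jg_t\geq\kappa^{-J}\|g_t\|^2.
\end{equation*}
The weights $w_i$ sum to one. By \eqref{grec} and the weighted arithmetic--geometric mean inequality,
\begin{align*}
\kappa^{-J}\|g_t\|^2&\leq\prod_i\bigg(\frac{(g_t^{(i)})^2}{w_i}\bigg)^{w_i}
=\prod_i\bigg(\frac{(g_s^{(i)})^2}{w_i}\bigg)^{w_i}\cdot\prod_{k=s}^{t-1}\prod_i\left((1-\alpha_k\lambda_i)^2\right)^{w_i}\\
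&\leq\|g_s\|^2\prod_{k=s}^{t-1}\|d-\alpha_kAd\|^2.
\end{align*}
By \eqref{test} and \eqref{angle}, $d\tr Ad=y_t\cos\phi$ and $\|Ad\|\leq y_t$. Therefore
\begin{equation}\label{resid}
\|d-\alpha Ad\|\leq H(\alpha y_t),\quad\alpha\geq0.
\end{equation}
Substituting this and taking logarithms gives \eqref{back}. \qed
\end{proof}

We cannot choose the point $y_t$ in \eqref{back}. The next lemma combines these inequalities for a few indices $t$ and replaces $y_t$ by an arbitrary point $z$.

\begin{lemma}\label{lemscan}
Suppose that \eqref{scheme} holds and $g_N\neq0$. Then, for every $z>0$,
\begin{equation}\label{key}
\ln\frac{\|g_N\|}{\|g_0\|}\leq\Gamma+\sum_{k=0}^{N-1}K(\alpha_kz).
\end{equation}
\end{lemma}
\begin{proof}
We fix $z$ and proceed in three steps.

\textbf{Step 1}: \emph{Brackets.} Call $(u,v)\neq(0,\infty)$ a bracket if $0\leq u\leq z<v\leq\infty$. Give its endpoints the weights $\theta$ and $1-\theta$, where $\theta=0$ if $u=0$, $\theta=1$ if $v=\infty$, and otherwise
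\begin{equation*}
\theta=\frac{\ln(v/z)}{\ln(v/u)},\quad\text{so that}\quad u^\theta v^{1-\theta}=z.
\end{equation*}
Terms of weight zero are omitted below. The weight $\theta$ is nondecreasing in both $u$ and $v$. Hence moving one endpoint toward $z$ never increases the weight of the other. We claim that
\begin{equation}\label{mix}
\theta\ln H(\alpha u)+(1-\theta)\ln H(\alpha v)\leq K(\alpha z)\quad\text{if }\alpha v\leq r_*\text{ or }\alpha u\geq1/r_*.
\end{equation}

Indeed, $H$ is convex, $H(0)=1$ and $H(r_*)=\sqrt2\sin\phi=1-\rho r_*$. So $H(r)\leq1-\rho r$ for $r\leq r_*$. Since $H(r)=rH(1/r)$, we also have $H(r)\leq r-\rho$ for $r\geq1/r_*$. If $\alpha v\leq r_*$, the left side of \eqref{mix} is at most $\ln(1-\rho\alpha z)$. This follows from the concavity of $\xi\mapsto\ln(1-\rho e^\xi)$ when $u>0$, and from $v>z$ when $u=0$. If $\alpha u\geq1/r_*$, the left side is at most $\ln(\alpha z-\rho)$. This follows from the concavity of $\xi\mapsto\ln(e^\xi-\rho)$ when $v<\infty$, and from $u\leq z$ when $v=\infty$. This proves \eqref{mix}.

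\textbf{Step 2}: \emph{A backward scan.} Start with $(u,v)=(0,\infty)$ and examine $t=N,N-1,\ldots,0$ in turn. If
\begin{equation}\label{mark}
qu<y_t<v/q,
\end{equation}
mark the index $t$, and replace $u$ by $y_t$ if $y_t\leq z$, or $v$ by $y_t$ if $y_t>z$. Otherwise leave $(u,v)$ unchanged. The index $N$ is always marked. Let $(u_t,v_t)$ be the bracket after $t$ has been examined, and let $\theta_t$ be the weight of $u_t$.

By \eqref{mark}, the values $y_t$ of any two marked indices differ by a factor greater than $q$. They all lie in $[\mu/\cos\phi,L/\cos\phi]$. So at most $Q$ indices are marked.

For $0\leq k<N$, put
\begin{equation*}
c_k=\theta_{k+1}\ln H(\alpha_ku_{k+1})+(1-\theta_{k+1})\ln H(\alpha_kv_{k+1}).
\end{equation*}
Suppose that $k\geq M$ and none of $k-M,\ldots,k$ is marked. By \eqref{scheme}, $\alpha_k=1/(y_t\cos\phi)$ for an index $t$ at which \eqref{mark} failed with the bracket $(u_{k+1},v_{k+1})$. Thus
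\begin{equation*}
\alpha_kv_{k+1}\leq\frac{q}{\cos\phi}=r_*\quad\text{or}\quad\alpha_ku_{k+1}\geq\frac1{q\cos\phi}\geq\frac1{r_*},
\end{equation*}
and \eqref{mix} gives $c_k\leq K(\alpha_kz)$. There are at most $M+(Q-1)(M+1)\leq Q(M+1)$ other values of $k$. For these we use $\alpha_ky_t\leq\sqrt2\kappa$, which holds for all $t$ and gives $c_k\leq\ln(2\kappa)$, together with $K\geq\ln(1-\rho)$. It follows that
\begin{equation}\label{sumc}
\sum_{k=0}^{N-1}c_k\leq\sum_{k=0}^{N-1}K(\alpha_kz)+Q(M+1)\ln\frac{2\kappa}{1-\rho}.
\end{equation}

\textbf{Step 3}: \emph{A weighted sum of the inequalities \eqref{back}.} For $0\leq s\leq N$, let $t',t''\geq s$ be the marked indices that supplied $u_s$ and $v_s$, and define
\begin{equation*}
P_s=\theta_sW_{t'}(s)+(1-\theta_s)W_{t''}(s).
\end{equation*}
An endpoint equal to $0$ or $\infty$ has weight zero, so $P_s$ is well defined. We have $P_N=\ln\|g_N\|-B$, and Lemma \ref{lemback} gives $P_0\leq\ln\|g_0\|$.

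Pass from $s=k+1$ to $s=k$. With the bracket held fixed, the weighted sum decreases by exactly $c_k$. If $k$ is marked, one endpoint is then replaced by $y_k$, and the weight of the other does not increase. So a total weight of at most one moves from terms $W_t(k)\leq\ln\|g_k\|$ to the term $W_k(k)=\ln\|g_k\|-B$. This lowers the sum by at most $B$. Consequently,
\begin{equation*}
\ln\|g_0\|\geq P_0\geq\ln\|g_N\|-QB-\sum_{k=0}^{N-1}c_k,
\end{equation*}
and \eqref{key} follows from \eqref{sumc}. \qed
\end{proof}

It remains to choose $z$. The exponent that results is the solution $a=a(\tau)\in(0,1)$ of
\begin{equation}\label{expo}
S(a,\rho):=\sum_{l=1}^\infty\frac{2a^2\rho^l}{l^2-a^2}=1.
\end{equation}
The function $S$ is increasing in $a$ and in $\rho$, and it tends to infinity as $a\to1$. Partial fractions give
\begin{equation}\label{half}
S(1/2,\rho)=1-(1-\rho)\sum_{l=0}^\infty\frac{\rho^l}{2l+1}<1.
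\end{equation}
So $a$ exists, is unique and lies in $(1/2,1)$. It decreases with $\tau$ because $\rho$ increases with $\tau$. For example, $a(0.9)<0.72$ and $a(0.99)<0.6$. Since $1=S(a,\rho)\geq4a^2S(1/2,\rho)$ and $1-\rho=\Theta(\sqrt{1-\tau})$, we get from \eqref{half} that
\begin{equation}\label{alimit}
a(\tau)=\frac12+O\left(\sqrt{1-\tau}\,\ln\frac1{1-\tau}\right)\quad\text{as }\tau\to1.
\end{equation}

We can now state the main result.

\begin{theorem}\label{thmain}
Let $\tau\in(1/2,1)$, and apply the gradient method \eqref{iter} with stepsizes satisfying \eqref{scheme} to problem \eqref{qp}. For every dimension $n$, every $x_0$ and every $N$,
\begin{equation}\label{rate}
\|g_N\|\leq\exp\left(\Gamma-\frac{1-a}{a}\,\frac{N}{(2\kappa)^a}\right)\|g_0\|.
\end{equation}
If instead $\tau\leq1/2$, there is a two-dimensional problem on which the aligned Polyak stepsize gives $\|g_N\|=\big(\frac{\kappa-1}{\kappa+1}\big)^N\|g_0\|>0$ for all $N$.
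\end{theorem}
\begin{proof}
We may assume $g_N\neq0$. Put $F(z)=\sum_{k<N}K(\alpha_kz)$ and $E=-\inf_{z>0}F(z)\geq0$. By Lemma \ref{lemscan}, $\|g_N\|\leq e^{\Gamma-E}\|g_0\|$, so we need a lower bound on $E$.

We have $K(r)=\ln(1-\rho r)$ for $r\leq1$ and $K(r)=\ln r+\ln(1-\rho/r)$ for $r\geq1$. Expanding the logarithms and using \eqref{expo}, we find
\begin{equation*}
\int_0^\infty\frac{K(r)}{r^{a+1}}\,dr=\frac1{a^2}-\sum_{l=1}^\infty\frac{\rho^l}{l}\left(\frac1{l-a}+\frac1{l+a}\right)=\frac{1-S(a,\rho)}{a^2}=0.
\end{equation*}
By scaling, $\int_0^\infty F(z)z^{-a-1}dz=0$, whatever the stepsizes are.

Since $\alpha_k\leq1/\mu$, the function $F$ is concave on $[0,\mu]$. As $F(0)=0$, this gives $F(z)\geq-Ez/\mu$ there. On $[\mu,2L]$ we use $F(z)\geq-E$. For $z\geq2L$, the bound $\alpha_k\geq1/L$ gives $F(z)\geq N\ln(z/L-1)\geq N\ln(z/(2L))$. Integrating over the three ranges, we obtain
\begin{equation*}
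0\geq-\frac{E}{(1-a)\mu^a}-\frac{E}{a\mu^a}+\frac{N}{a^2(2L)^a}.
\end{equation*}
Thus $E\geq\frac{1-a}{a}N(2\kappa)^{-a}$, which proves \eqref{rate}.

For $\tau\leq1/2$, take $A=\mathrm{diag}\{\mu,L\}$ and $g_0=(\sqrt\mu,\sqrt L)\tr$. Then
\begin{equation*}
\alpha_0^P=\frac2{L+\mu},\qquad\frac{\alpha_0^{SD}}{\alpha_0^P}=\frac{(L+\mu)^2}{2(L^2+\mu^2)}>\frac12.
\end{equation*}
The Polyak step is accepted, and it multiplies the two components of the gradient by $\pm(\kappa-1)/(\kappa+1)$. The same therefore happens at every iteration. \qed
\end{proof}

\begin{corollary}\label{corcomp}
Let $\kappa\geq2$ and $\epsilon\in(0,1)$. Consider the aligned Polyak stepsize, or its delayed version in Remark \ref{remimpl}, on problem \eqref{qp}.

(i) For fixed $\tau\in(1/2,1)$, we have $\|g_N\|\leq\epsilon\|g_0\|$ for all
\begin{equation*}
N\geq C_\tau\,\kappa^{a(\tau)}\left(\ln(1/\epsilon)+\ln^3\kappa\right),
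\end{equation*}
where $C_\tau$ depends only on $\tau$.

(ii) Run the method in stages $l=0,1,\ldots$, where stage $l$ restarts from the current point and takes $2^l$ steps with $\tau_l=1-(l+2)^{-3}$. Then $\|g_N\|\leq\epsilon\|g_0\|$ for all
\begin{equation*}
N\geq C\sqrt\kappa\left(\ln(1/\epsilon)+\ln^9\kappa\right),
\end{equation*}
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
For fixed $\tau$, the numbers $J$, $M$ and $Q$ are $O(\ln\kappa)$. Hence $\Gamma=O(\ln^3\kappa)$, and (i) follows from \eqref{rate}.

In stage $l$, we have $M\leq J=O((l+2)^3\ln\kappa)$ and $Q=O((l+2)^{3/2}\ln\kappa)$. Only $O(\ln(2N))$ stages begin during the first $N$ steps, so their constants $\Gamma$ sum to $O(\ln^9(\kappa N))$. Let $N\geq\sqrt\kappa$ and let $l$ be the last completed stage. Then $2^l>N/4$, so $l+2>\frac12\log_2\kappa$. By \eqref{alimit}, $a(\tau_l)=\frac12+O(1/(l+2))$, whence $\kappa^{a(\tau_l)}=O(\sqrt\kappa)$. Also $a(\tau_l)\leq a(7/8)<1$. Multiplying the bounds \eqref{rate} over all stages gives
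\begin{equation*}
\|g_N\|\leq\exp\left(C_1\ln^9(\kappa N)-C_2N/\sqrt\kappa\right)\|g_0\|
\end{equation*}
with absolute constants $C_1,C_2>0$. This implies (ii). \qed
\end{proof}

\begin{remark}
It matters that the stepsize actually used has passed \eqref{test}. Suppose that we take $\alpha_k^{(0)}$ when it passes and $\alpha_k^{(1)}$ otherwise, which is the switch of the adaptive BB method \cite{zhou} without the delay. Let $A=\mathrm{diag}\{\mu,L\}$ and $g_0=(\mu^{-1/2},L^{-1/2})\tr$. Once $4\kappa/(\kappa+1)^2<\tau$, this rule selects $2/(L+\mu)$ at every iteration.
\end{remark}

Lemma \ref{lemscan} also shows that the method takes advantage of gaps in the spectrum. Let $\Lambda\subset[\mu,L]$ be a finite union of nondegenerate closed intervals, and let
\begin{equation*}
\varrho(\Lambda)=\lim_{N\to\infty}\Big(\min_{\deg p\leq N,\ p(0)=1}\ \max_{\lambda\in\Lambda}|p(\lambda)|\Big)^{1/N}.
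\end{equation*}
For each $N$, this minimax value is the worst-case error reduction of CG over problems with spectrum in $\Lambda$, and no Krylov method has a smaller one \cite{greenbaum}. In particular, $\varrho([\mu,L])=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It is classical that $-\ln\varrho(\Lambda)$ is the value at $0$ of the Green function of $\Lambda$ with pole at infinity \cite{driscoll}, and that there is a probability measure $\omega$ on $\Lambda$ with
\begin{equation}\label{frostman}
\int\ln|1-z/\lambda|\,d\omega(z)=\ln\varrho(\Lambda)\quad\text{for all }\lambda\in\Lambda.
\end{equation}
Here $\omega$ is the image under inversion of the equilibrium measure of $\{1/\lambda:\lambda\in\Lambda\}$. The identity follows from Frostman's theorem and the symmetry and conformal invariance of the Green function \cite{ransford}.

\begin{theorem}\label{thcg}
For the gradient method with the aligned Polyak stepsize, let
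\begin{equation*}
R_\tau(\Lambda)=\limsup_{N\to\infty}\ \sup\left(\|g_N\|/\|g_0\|\right)^{1/N},
\end{equation*}
where the supremum is over all $n$, all $A$ with spectrum in $\Lambda$ and all $x_0\neq x_*$. Then $\lim_{\tau\to1}R_\tau(\Lambda)=\varrho(\Lambda)$.
\end{theorem}
\begin{proof}
Since \eqref{iter} is a Krylov method, $R_\tau(\Lambda)\geq\varrho(\Lambda)$. For the converse, \eqref{resid} with $\alpha=\hat\alpha_t$ gives $\|d-\hat\alpha_tAd\|\leq\tan\phi$. So every stepsize lies in the compact set
\begin{equation*}
I_\tau=\Big\{\alpha\in[1/L,1/\mu]:\ \min_{\lambda\in\Lambda}|1-\alpha\lambda|\leq\tan\phi\Big\}.
\end{equation*}
Integrating \eqref{key} with respect to $\omega$ yields
\begin{equation*}
\ln R_\tau(\Lambda)\leq\max_{\alpha\in I_\tau}\int K(\alpha z)\,d\omega(z).
\end{equation*}
Any sequence $\tau\to1$ has a subsequence along which the maximizers $\alpha$ converge to $1/\lambda$ for some $\lambda\in\Lambda$. Since $\rho\to1$, the integrands converge pointwise to $\ln|1-z/\lambda|$, and they are bounded above by $\ln\kappa$. Fatou's lemma and \eqref{frostman} give $\limsup_{\tau\to1}R_\tau(\Lambda)\leq\varrho(\Lambda)$. \qed
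\end{proof}

\subsection{Gradient method for smooth strongly convex functions}\label{secnq}
Let $f\in\mathcal{F}_{\mu,L}$ be twice continuously differentiable. Set $\alpha_k^{(-1)}=\alpha_k^P$, and define $\alpha_k^{(j)}$ for $j\geq0$ with $\nabla^2f(x_k)$ in place of $A$. All these numbers lie in $[1/L,1/\mu]$, so the first index satisfying \eqref{test} is again at most $J-1$. The resulting iteration is discontinuous and cannot simply be linearized, but Theorem \ref{thmain} carries over by compactness.

\begin{theorem}\label{thlocal}
Suppose that $f\in\mathcal{F}_{\mu,L}$ is twice continuously differentiable and $\tau\in(1/2,1)$. For every $x_0$ close enough to $x_*$, the gradient method with the aligned Polyak stepsize either terminates at $x_*$ or satisfies
\begin{equation*}
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\leq e^{-\sigma},\qquad\sigma=\frac{1-a}{a(2\kappa)^a}.
\end{equation*}
\end{theorem}
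\begin{proof}
Fix $\sigma'\in(0,\sigma)$ and choose $N$ with $\Gamma<(\sigma-\sigma')N$, where $M=0$. We claim that there is $\delta>0$ such that $0<\|g_0\|\leq\delta$ implies
\begin{equation}\label{contract}
\|g_k\|\leq e^{-\sigma'k}\|g_0\|\quad\text{for some }1\leq k\leq N.
\end{equation}
If not, \eqref{contract} fails for a sequence of starting points with $g_0\to0$. We have $g_{k+1}=(I-\alpha_k\tilde A_k)g_k$, where $\tilde A_k$ is the mean of $\nabla^2f$ over the segment $[x_k,x_{k+1}]$. Hence
\begin{equation}\label{crude}
\|g_{k+1}\|\leq\kappa\|g_k\|,\qquad\|x_k-x_*\|\leq\|g_k\|/\mu,
\end{equation}
the second bound coming from strong convexity. So $x_0,\ldots,x_N$ all tend to $x_*$ along the sequence. Passing to a subsequence, we may assume that the selected indices $j_0,\ldots,j_N$ are constant and that $g_k/\|g_0\|\to\bar g_k$ for $k\leq N$. Then $\|\bar g_0\|=1$ and $\|\bar g_k\|\geq e^{-\sigma'k}$.

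Let $A=\nabla^2f(x_*)$. The Hessian is continuous and $2(f_k-f_*)=g_k\tr A^{-1}g_k+o(\|g_k\|^2)$. Thus $\alpha_k^{(j)}$ tends to $\bar g_k\tr A^j\bar g_k/\bar g_k\tr A^{j+1}\bar g_k$ for every $j\geq-1$, and the inequality \eqref{test} for $j_k$ holds in the limit. It follows that $\bar g_0,\ldots,\bar g_N$ are the gradients of a run satisfying \eqref{scheme} on a quadratic with Hessian $A$. Theorem \ref{thmain} gives $\|\bar g_N\|\leq e^{\Gamma-\sigma N}<e^{-\sigma'N}$, a contradiction.

The method has no memory, so \eqref{contract} can be applied repeatedly. With \eqref{crude}, this gives $\|x_k-x_*\|=O(e^{-\sigma'k})$ whenever $\|g_0\|\leq\delta$. Taking $\sigma'=\sigma/2$ proves convergence from a fixed neighborhood of $x_*$. A convergent run eventually enters the neighborhood belonging to any $\sigma'<\sigma$, which proves the stated rate. \qed
\end{proof}

\section{Concluding remarks}\label{sec4}
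Taken one at a time, the stepsizes \eqref{family} are no better in the worst case than the best constant stepsize. Arranging them periodically, with or without Yuan-type steps, gains at most a factor equal to the period. Selecting among them by \eqref{test} changes the order of the complexity, and in the limit $\tau\to1$ it recovers the worst-case convergence factor of CG.

These are results in exact arithmetic, and we make no claim about practical performance. The method is not monotone. The factor $e^\Gamma$ that bounds its transient growth is large, and the recurrence \eqref{moments} may be ill-conditioned for large $j$. For nonquadratic functions, Theorem \ref{thlocal} is only local and uses Hessian--vector products.

Two questions remain open. First, the threshold $\tau=1/2$ and the limit $a(\tau)\to1/2$ are sharp, but we do not know the exact exponent for a fixed $\tau$. Second, the search in \eqref{test} may inspect order $\ln\kappa$ quotients. It would be useful to know whether a switching rule that inspects only a bounded number of them can also be accelerated.

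\end{document}
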